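# Constrained Pricing under Finite Mixtures of Logit in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Revenue under a finite mixture of logit models can have many local maxima. For $T$ customer segments and linear price constraints with nonnegative coefficients, Pham and Mai (2026a) find $\varepsilon$-optimal prices with $O(\varepsilon^{-T})$ conic programs. We show that the dependence on $1/\varepsilon$ can be polylogarithmic. If the input has $S$ bits and the constraint matrix has rank $r$, exactly feasible $\varepsilon$-optimal prices can be computed in $(S+\log(1/\varepsilon))^{O(T+r)}$ bit operations. Price bounds and price ladders do not count towards $r$. Thus the problem is solvable in polynomial time for fixed $T$ and $r$. It becomes NP-hard if either parameter is unbounded, if coefficients may be negative, or if price sensitivities vary across segments. For arbitrary rank, we give a branch-and-bound algorithm that solves $O(\varepsilon^{-(T-1)/2})$ conic programs in the worst case ($T\ge2$), and $O(\log(1/\varepsilon))$ in expectation when the segment weights are randomly perturbed.

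**Notation:** Vectors are bold and are compared componentwise. We write $[m]=\{1,\dots,m\}$, $\operatorname{med}$ for the median of three numbers, and $\psi(x)=e^x-1-x$. An $O(\cdot)$ in an exponent hides only an absolute constant.

## 1 Introduction

### 1.1 Motivation

A seller who posts one price list to several customer segments must trade their revenues against each other, usually under rules that tie the prices together. The finite-mixture logit (FMNL) model is a standard description of such a market.

With one segment, the problem reduces to convex optimization, and the running time is polynomial in the number of digits requested. With several segments, the known guarantees are exponential in the number of digits, even for two segments and no coupling constraints. We ask when this gap can be closed.

### 1.2 Technical Contributions

The best previous guarantee that we know is Theorem 1 of Pham and Mai (2026a). For $m$ products, $O(m)$ constraints and fixed $T$, it gives time $O(\varepsilon^{-T}m^{3.5}\log(1/\varepsilon))$, with a constant that depends on the numerical data. We prove three results.

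- *Polynomial time for fixed rank (Theorem 1).* Our main result is a deterministic algorithm that uses $(S+\log(1/\varepsilon))^{O(T+r)}$ bit operations. It needs no nondegeneracy condition and no bound on the magnitude of the data. To our knowledge, polylogarithmic dependence on $1/\varepsilon$ is new even for $T=2$ with price bounds alone.
- *Limits of tractability (Theorem 2).* Unless P = NP, such a guarantee cannot dispense with any of four hypotheses: bounded rank, bounded $T$, nonnegative coefficients, and segment-independent sensitivities.
- *Arbitrary rank (Theorem 3).* For every $T\ge2$, a branch-and-bound (B&B) algorithm lowers the worst-case exponent from $T$ to $(T-1)/2$. With perturbed segment weights, its expected number of nodes is logarithmic in $1/\varepsilon$.

### 1.3 Literature Review

Multinomial logit (MNL) revenue is not concave in prices (Hanson and Martin, 1996), but it is concave in market shares (see Li and Huh, 2011). Mixtures lose this property (Li et al., 2019). For unconstrained FMNL pricing, van de Geer and den Boer (2022) search over the segments' no-purchase probabilities and obtain a scheme whose cost grows as $\varepsilon^{-T}$. Pham and Mai (2026a) handle constraints through exponential cone programs (ECPs) with $T$ bilinear terms. Pham and Mai (2026b) treat nested logit similarly, again with a power of $1/\varepsilon$.

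Segment-dependent sensitivities are treated by Marandi and Lurkin (2023), using spatial B&B, and by Zhu, He and Tawarmalani (2026), on finite price grids. The latter prove NP-hardness for two segments and two price levels, without joint constraints. Theorem 2 concerns continuous prices. General schemes for low-rank objectives, such as that of Mittal and Schulz (2013), also take time polynomial in $1/\varepsilon$.

We borrow several ideas. The no-purchase probabilities of van de Geer and den Boer are among our parameters. Describing critical points by a few multipliers and then applying real algebraic geometry is familiar from quadratic maps (Grigoriev and Pasechnik, 2005). Our price formula adapts the max–min formula of isotonic regression (Barlow et al., 1972). The reductions adapt constructions of Matsui (1996) and Sahni (1974).

The B&B uses a weighted-sum parametrization from convex multiplicative programming (Kuno, Yajima and Konno, 1993). The value of second-order bounds is known from Vavasis (1992) and Du and Kearfott (1994). Our perturbation model is in the style of Beier and Vöcking (2006). Kelner and Nikolova (2007) gave an earlier smoothed analysis of low-rank quasi-concave minimization over polytopes.

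### 1.4 Managerial Insights

Constraints differ in their computational cost. Individual bounds and quality ladders can be imposed in any number without affecting the exponent in Theorem 1. What matters is the number of independent portfolio-wide caps. Even with many caps, instances on which high accuracy is expensive require specially tuned segment weights.

**Paper Outline:** Section 2 states the problem. Section 3 develops the polynomial-time algorithm, Section 4 gives the hardness results, and Section 5 treats arbitrary rank. Section 6 concludes. All proofs are in the appendix.

## 2 Problem Formulations

### 2.1 Model Setup

We use the model of Pham and Mai (2026a). Segment $t\in[T]$ has weight $d_t>0$, with $\sum_td_t=1$. Product $i\in[m]$ has sensitivity $b_i>0$ and intercepts $a_{ti}$. Choice probabilities and revenues are
$$
q_{ti}(\mathbf p)=\frac{e^{a_{ti}-b_ip_i}}{1+\sum_je^{a_{tj}-b_jp_j}},\qquad R_t(\mathbf p)=\sum_ip_i\,q_{ti}(\mathbf p),\qquad R=\sum_td_tR_t .
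$$

### 2.2 Constrained Price Optimization Problem

The feasible set $\mathcal P\neq\emptyset$ is given by

- *bounds* $L_i\le p_i\le U_i$, with $L_i\ge0$;
- *capacity constraints* $\sum_i\alpha_{ki}p_i\le\beta_k$ for $k\in[K]$, with $\alpha_{ki}\ge0$;
- optionally, *pairwise rules* $p_i\le p_j+\sigma_{ij}$ between products with $b_i=b_j$.

Let $r\le K$ be the rank of $(\alpha_{ki})$. The pairwise rules *form ladders* if their arcs $(i,j)$ make up vertex-disjoint directed paths. A product in no rule is a ladder by itself.

Put $R^*=\max_{\mathcal P}R$. For $\varepsilon\in(0,1)$, a vector $\mathbf p\in\mathcal P$ is *$\varepsilon$-optimal* if $R(\mathbf p)\ge R^*-\varepsilon$. In Sections 3 and 4 the data are rational, with total binary length $S$.

## 3 Polynomial-Time Pricing under Constraints of Fixed Rank

In this section the pairwise rules form ladders. We first express a near-optimal price vector through at most $2T+r$ parameters. We then make this expression piecewise rational and optimize over the parameters algebraically.

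### 3.1 Low-Dimensional Reformulation

Number the products consecutively along each ladder. Translate each price by a constant $c_i$ so that every rule reads $p_i\le p_{i+1}$, and adjust the intercepts, bounds and right-hand sides. In these coordinates, which we keep throughout Section 3 and its proofs, $R_t=\sum_i(p_i-c_i)q_{ti}$ and
$$
\partial_iR=\sum_td_t\,q_{ti}\,\bigl(1-b_i(p_i-c_i-R_t)\bigr).\tag{1}
$$
Index ranges such as $j\le i$ refer to the ladder of $i$. Replacing $L_i$ by $\max_{j\le i}L_j$ and $U_i$ by $\min_{k\ge i}U_k$ makes the bounds nondecreasing along ladders and leaves $\mathcal P$ unchanged. Since $\alpha_{ki}\ge0$,
$$
\mathbf p'\in\mathcal P,\quad \mathbf L\le\mathbf p\le\mathbf p',\quad \mathbf p\text{ nondecreasing along ladders}\quad\Longrightarrow\quad\mathbf p\in\mathcal P.\tag{2}
$$

Let $G\ge2$ be an integer with $S^{O(1)}$ bits that bounds $m$, $T$, $1/d_t$, $b_i$, $1/b_i$, $|a_{ti}|$, $|c_i|$, $|L_i|$ and $|U_i|$. For a sufficiently large absolute integer $\kappa$, set
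$$
N=2\kappa\lceil\log_2(G/\varepsilon)\rceil,\qquad \eta=2^{-N/2}.
$$
The exponents in the terms $G^{O(1)}$ below do not depend on $\kappa$.

Fix $I\subseteq[K]$ with $|I|\le r$. The parameter vector is $\boldsymbol\xi=(\mathbf w,\boldsymbol\theta,\boldsymbol\lambda)\in\mathbb R^{T}\times\mathbb R^T\times\mathbb R_+^{I}$. Its parts stand for the logarithms of the logit denominators, the segment revenues, and the capacity multipliers. Define
$$
C_i=\sum_{k\in I}\lambda_k\alpha_{ki},\qquad H_i(x)=C_ie^x+\sum_td_te^{a_{ti}-w_t}\bigl(x-1-b_i(c_i+\theta_t)\bigr).
$$
Each $H_i$ increases strictly from $-\infty$ to $\infty$.

A *run* $J=[j,k]$ is a set of consecutive products in one ladder. Let $b$ be their common sensitivity, and let $\chi_J$ be the root of $H_J=\sum_{i\in J}H_i$. Put
$$
M_J=\max_{i\in J,\,t\in[T]}(a_{ti}-w_t),\qquad y_J=\tfrac1b\operatorname{med}(M_J,\ \chi_J,\ M_J+N),
$$
$$
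\pi_i(\boldsymbol\xi)=\max_{j\le i}\ \min_{k\ge i}\ \operatorname{med}\bigl(L_k,\ y_{[j,k]},\ U_j\bigr).\tag{3}
$$
Without pairwise rules, (3) simply projects $y_{\{i\}}$ onto $[L_i,U_i]$.

**Proposition 1.** *There are $I$ and $\boldsymbol\xi^*$, with $|w_t^*|,|\theta_t^*|\le G^{O(1)}$, such that $\boldsymbol\pi(\boldsymbol\xi^*)\in\mathcal P$ and $R(\boldsymbol\pi(\boldsymbol\xi^*))\ge R^*-\eta$.*

Each root is needed only in a window of length $N$ that moves with $\mathbf w$. This is why large intercepts and wide price ranges cause no difficulty.

### 3.2 Piecewise Rational Approximation and Bisection

Let $n=S+\log_2(1/\varepsilon)$. A *shallow formula* has $O(1)$ layers, $n^{O(1)}$ gates and rational constants of $n^{O(1)}$ bits, and can be constructed in time $n^{O(1)}$. Each gate is one of the following:

- a sum or product of $n^{O(1)}$ earlier values;
- a quotient whose divisor does not vanish on the domain;
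- a *selection*, which returns an earlier value chosen according to the order of the earlier values.

Maxima, minima, medians and case distinctions are selections.

**Lemma 1.** *There are shallow formulas $E$ and $\Omega$ with these properties.*

*(a) $E(0)=1$, and $0\le E(z)-e^z\le2^{-N}$ for all $z\le0$.*

*(b) If $A\in\mathbb R$, $C\ge0$ and $s+Ce^s=A$, then $|\Omega(A,C)-\operatorname{med}(0,s,N)|\le2^{1-N}$.*

For a run $J$ and $i\in J$, put $\rho_{ti}=e^{a_{ti}-w_t-M_J}\le1$. Then $e^{-M_J}H_J(M_J+s)=B_Js+C_Je^s-A_J$, where
$$
B_J=\sum_{i\in J,\,t}d_t\rho_{ti},\qquad C_J=\sum_{i\in J}C_i,\qquad A_J=\sum_{i\in J,\,t}d_t\rho_{ti}\bigl(1+b(c_i+\theta_t)-M_J\bigr).
$$
Define $\tilde A_J$ and $\tilde B_J$ by using $E$ for the exponential in $\rho_{ti}$, and set
$$
\tilde y_J=\tfrac1b\Bigl(M_J+\Omega\bigl(\tilde A_J/\tilde B_J,\ C_J/\tilde B_J\bigr)\Bigr).
$$
Let $\tilde\pi_i$ be (3) with $\tilde y$ in place of $y$, and let $\hat\pi_i=\max\{L_i,\tilde\pi_i-\eta\}$. Finally, with $\mu_t=\max\{0,\max_i(a_{ti}-b_ip_i)\}$, put
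$$
\tilde R(\mathbf p)=\sum_td_t\,\frac{\sum_i(p_i-c_i)\,E(a_{ti}-b_ip_i-\mu_t)}{E(-\mu_t)+\sum_iE(a_{ti}-b_ip_i-\mu_t)}.
$$

**Proposition 2.** *The maps $\hat{\boldsymbol\pi}$ and $\tilde R\circ\hat{\boldsymbol\pi}$ are shallow formulas, and $|\tilde R-R|\le\eta$ on $\mathcal P$. For $I$ and $\boldsymbol\xi^*$ as in Proposition 1, $\hat{\boldsymbol\pi}(\boldsymbol\xi^*)\in\mathcal P$ and $R(\hat{\boldsymbol\pi}(\boldsymbol\xi^*))\ge R^*-G^{O(1)}\eta$.*

For a number $v$ and a box $[\mathbf l,\mathbf h]$, let $\mathrm{Test}(v,\mathbf l,\mathbf h)$ ask whether some $I$ and $\boldsymbol\xi$ satisfy
$$
\hat{\boldsymbol\pi}(\boldsymbol\xi)\in\mathcal P\cap[\mathbf l,\mathbf h]\quad\text{and}\quad\tilde R(\hat{\boldsymbol\pi}(\boldsymbol\xi))\ge v.
$$

**Algorithm 1.**

1. Bisect $[-2G-1,2G+1]$ down to length at most $\eta$, keeping $\mathrm{Test}(\cdot,\mathbf L,\mathbf U)$ true at the left end and false at the right end. Let $v$ be the final left end.
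2. Start from $[\mathbf l,\mathbf h]=[\mathbf L,\mathbf U]$. While some side is longer than $\eta$, halve it and keep a half on which $\mathrm{Test}(v,\mathbf l,\mathbf h)$ is true.
3. Return $p_i=\max_{j\le i}l_j$ for $i\in[m]$, and undo the translation.

### 3.3 Complexity Analysis

Each test splits into polynomial systems in at most $2T+r$ unknowns, which can be decided exactly.

**Theorem 1 (Polynomial-time constrained FMNL pricing).** *Suppose that the pairwise rules, if any, form ladders. Algorithm 1 returns a rational $\varepsilon$-optimal price vector in*
$$
\bigl(S+\log(1/\varepsilon)\bigr)^{O(T+r)}
$$
*bit operations. For fixed $T$ and $r$, this is polynomial in the input length and in $\log(1/\varepsilon)$.*

**Remark 1 (Comparison to Pham and Mai, 2026a).** For fixed rank, Theorem 1 replaces $\varepsilon^{-T}$ by a power of $\log(1/\varepsilon)$. It also removes the dependence on the magnitude of the data. Their node count is proportional to the volume of an initial box, which includes the ranges of the $T$ logit denominators and need not be polynomial in $S$. On the other hand, our exponent of $S$ is a large multiple of $T+r$, and we make no claim of practical speed.

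## 4 Hardness of Constrained Pricing

We next relax the hypotheses of Theorem 1 one at a time.

**Theorem 2.** *Unless P = NP, no algorithm finds $\varepsilon$-optimal prices in time polynomial in $S+\log(1/\varepsilon)$ in any of the following settings, even without pairwise rules:*

*(a) $T=2$ and $K$ is unbounded, with all $b_i=1$ and all prices in $[0,9]$;*

*(b) $K=1$ and $T$ is unbounded;*

*(c) $T=K=1$ and the coefficients $\alpha_{1i}$ may be negative;*

*(d) $T=2$, $K=1$, and sensitivities may depend on the segment.*

By (a), a polynomial-time guarantee for arbitrary rank cannot hold in the worst case. The next section gives a logarithmic node count in expectation.

## 5 Pricing under Constraints of Arbitrary Rank

Now $K$ and the pairwise rules are unrestricted. Choose the currency unit so that $\max_ib_i=1$; this multiplies prices and $\varepsilon$ by the original $\max_i b_i$. Put $\Gamma=\max\{1,\lceil\max_iU_i\rceil\}$, so that $R_t\in[0,\Gamma]$ on $\mathcal P$.

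### 5.1 A Reformulation without Bilinear Terms

As in Pham and Mai (2026a), set $u_i=e^{-b_ip_i}$. Bounds and pairwise rules become linear in $\mathbf u$. Capacity constraints become convex, since they bound nonnegative combinations of the terms $-\ln u_i$.

We apply the same substitution to the segment revenues, $g_t=e^{-\theta_t}$. The inequality $\theta_t\le R_t$ is equivalent to $\theta_t+\sum_ie^{a_{ti}}u_i(\theta_t-p_i)\le0$, that is,
$$
-\ln g_t+\sum_ie^{a_{ti}}\Bigl[u_i\ln\frac{u_i}{g_t}+\Bigl(\frac1{b_i}-1\Bigr)u_i\ln u_i\Bigr]\le0.\tag{4}
$$
Every term is convex and representable by exponential cones. Hence $e^{-R_t}$ is a convex function of $\mathbf u$.

For $\mathbf s\in\mathbb R^T$, define
$$
F(\mathbf s,\mathbf p)=R(\mathbf p)-\sum_td_t\psi\bigl(s_t-R_t(\mathbf p)\bigr)=1+\mathbf d\cdot\mathbf s-\sum_td_te^{s_t}e^{-R_t(\mathbf p)},\tag{5}
$$
and let $F(\mathbf s)=\max_{\mathbf p\in\mathcal P}F(\mathbf s,\mathbf p)$. Since $\psi\ge0$, we have $F(\mathbf s)\le R^*$. Equality holds at $\mathbf s^*=(R_t(\mathbf p^*))_t$ for any optimal $\mathbf p^*$.

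Evaluating $F(\mathbf s)$ is one ECP: minimize $\sum_td_te^{s_t}g_t$ subject to (4), $g_t\le2$ and the price constraints. We assume a solver that returns a feasible point within a prescribed objective error.

### 5.2 A B&B Scheme

For levels $\ell=0,1,\dots$, put
$$
\delta_\ell=T4^{-\ell},\qquad h_{t\ell}=\min\bigl\{1,\ 2^{\lfloor\log_4(1/d_t)\rfloor-\ell}\bigr\}.
$$
The level-$\ell$ boxes tile $[0,\Gamma]^T$ and have sides $h_{t\ell}$. Each is the union of at most $2^T$ boxes of the next level, its children.

**Algorithm 2.** All level-0 boxes are active. At level $\ell$:

1. For each active box $Q$, with center $\mathbf s_Q$, find $\mathbf p_Q\in\mathcal P$ with $f_Q:=F(\mathbf s_Q,\mathbf p_Q)\ge F(\mathbf s_Q)-\delta_\ell/2$.
2. Let $\hat R$ be the largest revenue found so far. If $\delta_\ell\le\varepsilon$, return the corresponding prices.
3. Retain the boxes with $f_Q+\delta_\ell\ge\hat R$, and activate their children.

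### 5.3 Complexity Discussion

Call the weights *$\phi$-perturbed* if $d_t=\bar d_t\omega_t/(\bar{\mathbf d}\cdot\boldsymbol\omega)$, where $\bar{\mathbf d}$ is any positive probability vector and $\boldsymbol\omega\in[1,2]^T$ has density at most $\phi^T$. For example, the $\omega_t$ may be independent and uniform on $[1,1+1/\phi]$. All other data are fixed and arbitrary.

**Theorem 3.** *Algorithm 2 returns $\varepsilon$-optimal prices. For an absolute constant $C$, the number of ECPs that it solves is*

*(a) at most $(C\Gamma)^T\varepsilon^{-(T-1)/2}$ on every instance with $T\ge2$;*

*(b) at most $(C\phi\Gamma)^T\log(2/\varepsilon)$ in expectation if the weights are $\phi$-perturbed.*

**Remark 2 (Comparison to the MNL case).** Each ECP has $O(mT)$ cones. Take $T$, $\Gamma$ and $\phi$ fixed, with $O(m)$ constraints. Under the interior-point accounting of Pham and Mai (2026a), part (b) gives expected time $O(m^{3.5}\log^2(1/\varepsilon))$. This equals their bound for a single segment.

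## 6 Conclusion

With a fixed number of segments and capacity constraints of fixed rank, FMNL pricing can be solved in time polynomial in the input length and the number of digits requested. For unbounded rank this is NP-hard already with two segments, although logarithmically many conic programs suffice in expectation after perturbing the weights. We leave open whether Theorem 1 extends from ladders to arbitrary pairwise rules. We have not tested the algorithms numerically.

# Appendix

## A Missing Proofs

### A.1 Proof of Proposition 1

**(i) Parameters.** Let $\mathbf p^*$ be optimal, and let $\mathcal P_0$ be the polytope defined by the bounds and ladders alone. All constraints are linear, so the KKT conditions hold at $\mathbf p^*$. Hence some nonnegative combination $\mathbf C$ of the rows of $(\alpha_{ki})$ satisfies
$$
(\mathbf C-\nabla R(\mathbf p^*))\cdot\mathbf v\ge0\quad\text{for every feasible direction }\mathbf v\text{ of }\mathcal P_0\text{ at }\mathbf p^*.\tag{6}
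$$
By Carathéodory's theorem for cones, $\mathbf C$ is a nonnegative combination of at most $r$ rows. This defines $I$ and $\boldsymbol\lambda^*$.

Put $w_t^*=\ln(1+\sum_je^{a_{tj}-b_jp_j^*})$ and $\theta_t^*=R_t(\mathbf p^*)$. Both have absolute value at most $G^{O(1)}$. By (1), and because $q_{ti}\le1$,
$$
H_i(b_ip_i^*)=e^{b_ip_i^*}\bigl(C_i-\partial_iR(\mathbf p^*)\bigr),\qquad M_{\{i\}}\le b_ip_i^*.\tag{7}
$$

Fix $i$, write $b=b_i$, and let $[j_0,k_0]\ni i$ be the maximal run on which $\mathbf p^*$ is constant. For a run $J$ in this ladder, let $\mathbf v^J$ have entries $e^{bp_l^*}$ for $l\in J$ and zero elsewhere. Products of $J$ with equal prices have equal entries.

**(ii) Upper bound.** Fix $j\le i$ and put $J=[j,k_0]$. We claim that $\operatorname{med}(L_{k_0},y_J,U_j)\le p_i^*$. Since $L_{k_0}\le p_i^*$, this is clear if $U_j\le p_i^*$.

Otherwise $p_l^*\le p_i^*<U_l$ for all $l\in J$. The rule after $k_0$, if there is one, is slack. So $\mathbf v^J$ is a feasible direction. Then (6), (7) and monotonicity give
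$$
H_J(bp_i^*)\ge\sum_{l\in J}H_l(bp_l^*)\ge0 .
$$
Thus $\chi_J\le bp_i^*$. Also $M_J\le bp_i^*$ by (7), so $y_J\le p_i^*$, which proves the claim. As $j$ was arbitrary, $\pi_i\le p_i^*$.

**(iii) Lower bound.** Fix $k\ge i$ and put $J=[j_0,k]$. We have $U_{j_0}\ge p_i^*$. If also $L_k\ge p_i^*$, then $\operatorname{med}(L_k,y_J,U_{j_0})\ge p_i^*$.

Otherwise $p_l^*\ge p_i^*>L_l$ for all $l\in J$, and any rule before $j_0$ is slack. So $-\mathbf v^J$ is feasible, which gives $H_J(bp_i^*)\le\sum_{l\in J}H_l(bp_l^*)\le0$. Hence $\chi_J\ge bp_i^*$ and $by_J\ge\min\{bp_i^*,M_{\{i\}}+N\}$. Taking $j=j_0$ in (3) covers both cases and yields
$$
\pi_i\ge\min\bigl\{p_i^*,\ (M_{\{i\}}+N)/b_i\bigr\}.\tag{8}
$$

**(iv) Feasibility and revenue.** For any values $y_J$, formula (3) is nondecreasing along ladders, because increasing $i$ enlarges the range of the maximum and shrinks that of the minimum. Taking $j=i$ shows that $\pi_i\ge L_i$. So $\boldsymbol\pi\in\mathcal P$ by (ii) and (2).

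On the line segment from $\boldsymbol\pi$ to $\mathbf p^*$, the $t$-th denominator is at least $e^{w_t^*}$. By (8), every coordinate that moves has $b_ip_i\ge M_{\{i\}}+N$, and therefore $q_{ti}\le e^{-N}$ for all $t$. Integrating (1) gives $R^*-R(\boldsymbol\pi)\le G^{O(1)}e^{-N}\le\eta$. ∎

### A.2 Proof of Lemma 1

**(i) The exponential.** Put $x=\min\{-z,N\}$, $P(x)=\sum_{k=0}^{8N}x^k/k!$ and $E(z)=1/P(x)$. Taylor's theorem gives $0\le e^x-P(x)\le2^{-8N}e^x$. Since $P(x)\ge1$,
$$
0\le E(z)-e^z\le2^{-8N}+e^{-N}\le2^{-N}.
$$

**(ii) A local inverse.** For $\mu\in[0,1]$, consider the equation
$$
\zeta+\mu\psi(\zeta)=\nu.\tag{9}
$$
On the complex circle $|\zeta|=1/2$ we have $|\psi(\zeta)|\le e^{1/2}-3/2<0.15$. By Rouché's theorem, for $|\nu|<0.35$ there is exactly one root inside the circle. It is simple, holomorphic in $\nu$, and real for real $\nu$.

Write this root as $\sum_{k\ge1}e_k(\mu)\nu^k$. Cauchy's estimate at radius $1/3$ gives $|e_k(\mu)|\le3^k/2$. Hence $Z(\mu,\nu)=\sum_{k\le N}e_k(\mu)\nu^k$ is within $2^{-N}$ of the root whenever $|\nu|\le1/6$. By Lagrange inversion,
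$$
e_k(\mu)=\frac1k\sum_{j=0}^{k-1}\binom{-k}{j}\mu^j\,[\zeta^{k-1}]\bigl(\psi(\zeta)/\zeta\bigr)^j,
$$
where $[\zeta^{k-1}]$ extracts a coefficient. So $Z$ is a polynomial with rational coefficients, computable in time $N^{O(1)}$.

**(iii) Patching.** For $j=0,\dots,8N$, compute a rational $\gamma_j$ with $|\ln\gamma_j-j/8|\le2^{-N}$. For $N\ge7$ we have $1<\gamma_{j+1}/\gamma_j\le7/6$. The breakpoints $\tau_j=j/8+C\gamma_j$ therefore increase with $j$.

Set $\Omega=0$ if $A<\tau_0$, and $\Omega=N$ if $A\ge\tau_{8N}$. If $\tau_j\le A<\tau_{j+1}$, set
$$
\Omega=\operatorname{med}\bigl(0,\ j/8+Z(\mu,\nu),\ N\bigr),\qquad\mu=\frac{C\gamma_j}{1+C\gamma_j},\qquad\nu=\frac{A-\tau_j}{1+C\gamma_j}.
$$
Here $0\le\nu\le\max\{1/8,\ \gamma_{j+1}/\gamma_j-1\}\le1/6$.

Let $s_j$ solve $s_j+C\gamma_je^{s_j-j/8}=A$. For $C>0$, the root of $s+Ce^s=A$ has derivative $-Ce^s/(1+Ce^s)$ with respect to $\ln C$. So $|s_j-s|\le2^{-N}$, which is also true for $C=0$.

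In the two outer cases, $s_0<0$ or $s_{8N}\ge N$, and the claim follows. In the middle case, $s_j-j/8$ is the unique real root of (9), so (ii) gives a total error of at most $2^{1-N}$. Both $E$ and $\Omega$ are shallow formulas by construction. ∎

### A.3 Proof of Proposition 2

**(i) Form and revenue error.** In $\tilde B_J$, and in each denominator of $\tilde R$, one argument of $E$ is zero and all terms are positive. So $\tilde B_J\ge1/G$, and the denominators of $\tilde R$ are at least 1. The same bounds hold with exact exponentials.

Both maps arise from a constant number of rounds of composition of shallow formulas, so they are shallow formulas. Lemma 1(a) gives $|\tilde R-R|\le G^{O(1)}2^{-N}\le\eta$ on $\mathcal P$.

**(ii) Root error.** At $\boldsymbol\xi^*$, consider the functions $B_Js+C_Je^s-A_J$ and $\tilde B_Js+C_Je^s-\tilde A_J$. They differ by at most $NG^{O(1)}2^{-N}$ on $[0,N]$, and both have slope at least $1/G$.

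Suppose that their roots have distinct projections $s_1<s_2$ onto $[0,N]$, and name the functions $f_1,f_2$ accordingly. Then $f_1(s_1)\ge0\ge f_2(s_2)$, so
$$
(s_2-s_1)/G\le f_1(s_2)-f_1(s_1)\le f_1(s_2)-f_2(s_2)\le NG^{O(1)}2^{-N}.
$$
Together with Lemma 1(b), this gives $|\tilde y_J-y_J|\le NG^{O(1)}2^{-N}\le\eta$. No bound on $\boldsymbol\lambda^*$ is needed.

**(iii) Prices.** Maxima, minima and medians are 1-Lipschitz in the sup norm, so $|\tilde\pi_i-\pi_i|\le\eta$. Hence $\max\{L_i,\pi_i-2\eta\}\le\hat\pi_i\le\pi_i$. The vector $\hat{\boldsymbol\pi}$ is nondecreasing along ladders because $\mathbf L$ and $\tilde{\boldsymbol\pi}$ are. It is therefore feasible by (2).

By (1), $R$ is $G^{O(1)}$-Lipschitz on $[\mathbf L,\mathbf U]$. The revenue bound now follows from Proposition 1. ∎

### A.4 Proof of Theorem 1

We use the following result (Renegar, 1992; Basu, Pollack and Roy, 2006, Chapter 13).

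> Given $k$ integer polynomials in $D$ variables, of degree at most $\Delta\ge2$ and with coefficients of at most $\tau$ bits, the sign vectors that they attain on $\mathbb R^D$ number $(k\Delta)^{O(D)}$. They can all be listed in $(k\Delta)^{O(D)}\tau^{O(1)}$ bit operations.

**(i) Cost of a test.** There are at most $(K+1)^r$ sets $I$. Fix one, and let $D=2T+|I|$. Define the *size* of an integer polynomial as its degree plus $\log_2(2+\text{the sum of its absolute coefficients})$.

We process the formulas of Proposition 2 layer by layer, starting from the cell $\{\boldsymbol\lambda\ge0\}$. We maintain a partition into $n^{O(D)}$ cells with two properties:

- each cell is described by $n^{O(1)}$ sign conditions on polynomials of size $n^{O(1)}$;
- on each cell, every value computed so far is a known quotient of polynomials of size $n^{O(1)}$, with a nonvanishing denominator.

Arithmetic gates are evaluated over the product of the denominators. This multiplies sizes by $n^{O(1)}$ per layer. Each polynomial has $n^{O(D)}$ monomials, so it can be expanded in time $n^{O(D)}$.

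For the selection gates of a layer, take the numerators and denominators of all pairwise differences of earlier values, together with the polynomials describing the cell. List their sign vectors, and keep those consistent with the cell. This splits the cell into $n^{O(D)}$ parts, and every selection is fixed on each part. There are $O(1)$ layers, so both properties persist.

On a final cell, the conditions of the test are $n^{O(1)}$ further sign conditions. One more listing decides whether they can be met. A test therefore costs $n^{O(T+r)}$ bit operations. Algorithm 1 performs $O(m\log(G/\eta))=n^{O(1)}$ tests, all with arguments of $n^{O(1)}$ bits.

**(ii) Correctness.** On $\mathcal P$ we have $|R|\le2G$. By Proposition 2, the initial interval in Step 1 is valid, and the final $v$ satisfies $v\ge R^*-G^{O(1)}\eta$.

After Step 2, the box contains some $\mathbf p'\in\mathcal P$ with $R(\mathbf p')\ge v-\eta$. Since $\mathbf p'$ is nondecreasing along ladders, the output satisfies
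$$
L_i\le l_i\le p_i\le p_i'\le l_i+\eta .
$$
So $\mathbf p\in\mathcal P$ by (2). The Lipschitz bound gives $R(\mathbf p)\ge R^*-G^{O(1)}\eta$. Finally, $\eta\le(\varepsilon/G)^\kappa$, so the loss is at most $\varepsilon$ for large $\kappa$. ∎

### A.5 Proof of Theorem 2

We reduce from Partition. In this proof, $n$ is the number of positive integers in the instance and $\Sigma$ is their sum. Divide them by $\Sigma$ to get $\mathbf s$. A *partition* is a vector $\mathbf x\in\{0,1\}^n$ with $\mathbf s\cdot\mathbf x=1/2$.

**(i) A locally convex revenue curve.** Take one product with $b=1$ and two segments, with weights $\mathbf d^0=(2277,3125)/5402$ and intercepts $\mathbf a^0=(8-\ln3,\ 8+\ln99)$. Let $f(p)$ be the revenue. At $p=8$ the purchase probabilities are $q_1=1/4$ and $q_2=99/100$. From
$$
(pq)'=q\bigl(1-p(1-q)\bigr),\qquad(pq)''=q(1-q)\bigl(p(1-2q)-2\bigr)
$$
we get $f'(8)=0$ and $f''(8)=549.45/5402=:2c_0>0$.

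**(ii) A quadratic packing problem.** Let $\mathcal Q$ consist of the vectors $\mathbf z=(\mathbf x,\bar{\mathbf x},\mathbf y)\in[0,1]^{2n+n^2}$ with
$$
x_i+\bar x_i\le1,\quad x_i+y_{ii}\le1,\quad x_i+x_j+y_{ij}\le2\ \ (i\ne j),\quad\mathbf s\cdot\mathbf x\le\tfrac12,\quad\mathbf s\cdot\bar{\mathbf x}\le\tfrac12 .
$$
Cramer's rule and Hadamard's inequality give an integer $\Delta$, of polynomial bit length, such that every vertex of $\mathcal Q$ has a common denominator at most $\Delta$. Put $\rho=1/(4n^2\Delta)$ and $\gamma=\rho^{2n}/(4\Delta)$. Add a variable $z_0\in[0,1]$ with $z_0+\sum_i\rho^i\bar x_i\le\sum_i\rho^i$, and maximize
$$
\Phi=z_0^2-\sum_{i,j}\rho^{i+j}(1-y_{ij})-2\Delta\sum_i(1-x_i-\bar x_i).
$$
A partition $\mathbf x$ gives $\Phi=0$, with $\bar x_i=1-x_i$, $y_{ij}=1-x_ix_j$ and $z_0=\sum_i\rho^ix_i$.

Suppose there is no partition. We show that $\Phi\le-\gamma$. The best $z_0$ is $\sum_i\rho^i(1-\bar x_i)$. With this choice $\Phi$ is convex on $\mathcal Q$, so it suffices to consider a vertex. If some $x_i+\bar x_i<1$, then $\Phi\le1-2=-1$. Otherwise $\mathbf x$ is not binary, and
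$$
\Phi=\sum_{i,j}\rho^{i+j}(x_ix_j+y_{ij}-1).
$$
Let $k$ be the first index with $x_k$ fractional. Terms with $\min\{i,j\}<k$ are nonpositive by the constraints. The $(k,k)$ term is at most $-\rho^{2k}x_k(1-x_k)\le-\rho^{2k}/(2\Delta)$. The remaining terms total at most $n^2\rho^{2k+1}=\rho^{2k}/(4\Delta)$. Hence $\Phi\le-\gamma$.

**(iii) Part (a).** Write $\Phi=z_0^2+\sum_{j=1}^{n'}g_jz_j-g_0$, where $n'=2n+n^2$ and every $g_j>0$. Create products $0,\dots,n'$ with unit sensitivities, and use the weights $\mathbf d^0$. Set $a_{t0}=a_t^0+\ln(n'+1)$ and $a_{tj}=0$ for $j\ge1$.

Then $R(p_0,0,\dots,0)=f(p_0)$. At $\mathbf p^0=(8,0,\dots,0)$, every $\partial_jR$ with $j\ge1$ equals the positive rational number
$$
c_1=\frac1{n'+1}\sum_td_t^0(1-q_t)(1+8q_t).
$$
Put $W=1+(c_0/c_1)\sum_{j\ge1}g_j$. For rational $0<\tau\le1/W$, substitute
$$
p_0=8+\tau z_0,\qquad p_j=\tau^2(c_0/c_1)g_jz_j .
$$
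The constraints in (ii) become price bounds within $[0,9]$ and capacity constraints with nonnegative coefficients.

On this range, all partial derivatives of $R$ of order at most three are bounded by an absolute constant. This follows by iterating $\partial_jq_{ti}=q_{ti}(q_{tj}-\mathbb 1_{i=j})$ and $\partial_iR_t=q_{ti}(1-p_i+R_t)$. Taylor's theorem at $\mathbf p^0$ gives
$$
R=f(8)+c_0\tau^2(\Phi+g_0)+O(W\tau^3).
$$
Rounding the two irrational intercepts to within $\tau^3$ preserves this estimate.

Take $\tau$ to be a small constant multiple of $\gamma/W$, so that the error is at most $c_0\tau^2\gamma/8$. Put $\varepsilon=c_0\tau^2\gamma/4$. An $\varepsilon$-optimal vector then has $\Phi\ge\max\Phi-\gamma/2$. So it has $\Phi>-\gamma$ exactly when a partition exists. All numbers have polynomial bit length.

**(iv) Parts (b)–(d).** Let $\varphi$ be a fixed smooth function that is strictly monotone, with $\varphi''>0$, on a fixed rational interval $[\underline p,\overline p]$. Write $p_i=\underline p+(\overline p-\underline p)z_i$ with $z_i\in[0,1]$. Impose $\mathbf s\cdot\mathbf z\le1/2$ if $\varphi$ increases, and $\mathbf s\cdot\mathbf z\ge1/2$ if it decreases.

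Let $\mathbf x$ be a binary vector nearest to $\mathbf z$, so that $|x_i-z_i|\le2z_i(1-z_i)$. Comparing $\varphi$ with its chord gives a constant $c>0$ with
$$
\frac{\varphi(\underline p)+\varphi(\overline p)}2-\sum_is_i\varphi(p_i)\ \ge\ c\Bigl(\bigl|\mathbf s\cdot\mathbf z-\tfrac12\bigr|+2\sum_is_iz_i(1-z_i)\Bigr)\ \ge\ c\,\bigl|\mathbf s\cdot\mathbf x-\tfrac12\bigr| .
$$
A partition makes the left side zero. So if one exists, any feasible point within less than $c/(2\Sigma)$ of the maximum of $\sum_is_i\varphi(p_i)$ rounds to a partition.

It remains to realize this objective as a revenue. Let $\delta$ be a sufficiently small constant multiple of $1/\Sigma$.

For (b), take $\varphi=f$ on a short interval starting at 8. Give product $i$ two segments of its own, with weights $s_i\mathbf d^0$. They have intercepts $\mathbf a^0$ for product $i$ and $\ln(\delta/n)$ for all other products. Then $R=\sum_is_i\varphi(p_i)+O(\delta)$.

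For (c), take $\varphi(p)=pe^{-p}$ on $[3,4]$, with $b_i=1$ and $a_{1i}=\ln(\delta s_i)$. Then $R/\delta=\sum_is_i\varphi(p_i)+O(\delta)$.

For (d), take $\varphi(p)=p\,(e^{3-p}+3e^{(3-p)/10})$ on a short interval starting at 3. Here $\varphi'(3)=0.1$ and $\varphi''(3)=0.49$. Use two equally weighted segments, with attractions $2\delta s_ie^{3-p_i}$ and $6\delta s_ie^{(3-p_i)/10}$. Again $R/\delta=\sum_is_i\varphi(p_i)+O(\delta)$.

In each case, round the intercepts to within $\delta^2$ and take $\varepsilon=\delta^2$. ∎

### A.6 Proof of Theorem 3

**(i) Elementary bounds.** For $x\ge0$ we have $\psi(x)\ge x^2/2$, and for $x<0$ we have $\psi(x)\ge(1-e^x)^2/2$. Since $e^x-1=x+\psi(x)$, it follows that
$$
\max\{|x|,\ |e^x-1|\}\le\psi(x)+\sqrt{2\psi(x)}.\tag{10}
$$
For $|y|\le1/2$ we have $\psi(y)\le y^2$ and $|e^y-1|\le1.3|y|$. Combining these with (10) and the identity $\psi(x+y)=\psi(x)+\psi(y)+(e^x-1)(e^y-1)$ gives
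$$
\psi(x+y)\le3\psi(x)+2y^2\qquad(|y|\le1/2).\tag{11}
$$
By their definition, the side lengths satisfy
$$
\sum_td_th_{t\ell}^2\le\delta_\ell,\qquad h_{t\ell}\ge\min\{1,\ 2^{-\ell-1}d_t^{-1/2}\}.\tag{12}
$$

**(ii) Correctness.** Suppose that an active level-$\ell$ box $Q$ contains $\mathbf s^*$. By (5) and (12), $F(\mathbf s_Q,\mathbf p^*)\ge R^*-\delta_\ell/4$. Hence $f_Q\ge R^*-\delta_\ell$, and $Q$ passes the retention test. By induction, such a box exists at every level. Since $R(\mathbf p_Q)\ge f_Q$, we get $\hat R\ge R^*-\delta_\ell$.

**(iii) Reduction to a volume.** Let $\mathcal N(\delta)=\{\mathbf s\in[0,\Gamma]^T:F(\mathbf s)\ge R^*-\delta\}$. By (ii), every retained box has $R^*-f_Q\le2\delta_\ell$. For any $\mathbf s$ in it, (5), (11) and (12) give
$$
R^*-F(\mathbf s,\mathbf p_Q)\le3(R^*-f_Q)+\delta_\ell/2\le7\delta_\ell .
$$
So the number $X_\ell$ of retained boxes satisfies
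$$
X_\ell\le\operatorname{vol}\mathcal N(7\delta_\ell)\Big/\prod_th_{t\ell}.\tag{13}
$$
The algorithm solves at most $\Gamma^T+2^T\sum_{\ell:\,\delta_\ell>\varepsilon}X_\ell$ ECPs.

**(iv) Worst case.** By (5), $F(\mathbf s+c\mathbf 1)=1+\mathbf d\cdot\mathbf s+c-e^{c-c^*}$ for some $c^*$ depending on $\mathbf s$. Thus
$$
F(\mathbf s+c\mathbf 1)=F(\mathbf s+c^*\mathbf 1)-\psi(c-c^*)\le R^*-\psi(c-c^*).
$$
By (10), membership in $\mathcal N(\delta)$ confines $c$ to an interval of length $2(\delta+\sqrt{2\delta})$. Every point of the cube is $\mathbf s+c\mathbf 1$ with $\mathbf s$ on one of the $T$ facets $\{s_t=0\}$, and each of these parametrizations preserves volume. Hence
$$
\operatorname{vol}\mathcal N(\delta)\le2T\Gamma^{T-1}(\delta+\sqrt{2\delta}).
$$
By (12), the AM–GM inequality and $\sum_t\sqrt{d_t}\le\sqrt T$,
$$
\prod_th_{t\ell}^{-1}\le\prod_t\bigl(1+2^{\ell+1}\sqrt{d_t}\bigr)\le\bigl(1+2\delta_\ell^{-1/2}\bigr)^T .
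$$
Since $\delta_\ell\le T$, (13) gives $X_\ell\le(C'\Gamma)^T\max\{1,\delta_\ell^{-(T-1)/2}\}$ for an absolute constant $C'$. There are $O(\log T)$ levels with $\delta_\ell\ge1$, and the other levels form a geometric series. This proves (a).

**(v) Perturbed weights.** We have $\bar d_t/2\le d_t\le2\bar d_t$. By (12),
$$
h_{t\ell}\ge\bar h_t:=\min\{1,\ 2^{-\ell}(8\bar d_t)^{-1/2}\}.
$$
The expected volume of $\mathcal N(7\delta_\ell)$ is at most $\phi^T$ times the volume of the set of pairs $(\mathbf s,\boldsymbol\omega)$ with $\boldsymbol\omega\in[1,2]^T$ and $\mathbf s\in\mathcal N(7\delta_\ell)$. Substitute $y_t=s_t+\ln\omega_t\in[0,\Gamma+1]$. This change of variables preserves volume.

Fix $\mathbf y$, and let $\mathbf p$ minimize $\sum_t\bar d_te^{y_t-R_t(\mathbf p)}$ over $\mathcal P$. By (5), this same $\mathbf p$ attains $F(\mathbf y-\ln\boldsymbol\omega)$ for every $\boldsymbol\omega$. Since $R(\mathbf p)\le R^*$ and $\bar{\mathbf d}\cdot\boldsymbol\omega\le2$, membership in $\mathcal N(7\delta_\ell)$ implies
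$$
\sum_t\bar d_t\,k_t(\omega_t)\le14\delta_\ell,\qquad\text{where }k_t(\omega)=\omega\,\psi\bigl(y_t-R_t(\mathbf p)-\ln\omega\bigr).
$$
On $[1,2]$ we have $k_t\ge0$ and $k_t''=1/\omega\ge1/2$. If $\hat\omega_t$ minimizes $k_t$ on this interval, then $k_t(\omega)\ge(\omega-\hat\omega_t)^2/4$. Therefore
$$
\sum_t\bar d_t(\omega_t-\hat\omega_t)^2\le56\,T4^{-\ell}.
$$
The set of such $\boldsymbol\omega$ has volume at most
$$
e^T\prod_t\int_1^2\exp\Bigl(-\frac{4^\ell\bar d_t(\omega-\hat\omega_t)^2}{56}\Bigr)d\omega\ \le\ \bigl(e\sqrt{448\pi}\bigr)^T\prod_t\bar h_t .
$$
Integrating over $\mathbf y$ and using (13) gives $\mathbb E X_\ell\le\bigl(e\sqrt{448\pi}\,\phi(\Gamma+1)\bigr)^T$ at every level. There are $O(\log(2T/\varepsilon))$ levels, which proves (b). ∎
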